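# How many factors whiten a high-dimensional functional time series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional factor model is usually checked by fitting $r$ factors and testing the residuals for white noise. A rejection, however, concerns only the fitted loadings. We ask whether one can test that *some* $r$ factors leave residuals that are uncorrelated up to a fixed lag. We impose geometric mixing and sub-Gaussian conditions, but assume nothing about the strength or identifiability of the factors, or about their correlation with the errors. For fixed $r$ and $\log(np)\le n^{1/5}$, we give a polynomial-time test that detects every departure of order $\{\log(np)/n\}^{1/2}$ in the supremum norm. This order is optimal when $p$ is at least a power of $n$. For unrestricted $r$, a computational threshold appears at the factor two. If $c>2$, iterating a weight matrix distinguishes, in polynomial time and in any dimension, $r$-factor series from series at normalized Hilbert–Schmidt distance of order $n^{-1/2}$ from all $\lfloor cr\rfloor$-factor models. If $c<2$, a polynomial-time test at separation $n^{-\gamma}$, for any $\gamma>0$, would approximate vertex cover within the factor $c$, which is NP-hard under the Unique Games Conjecture. Finally, with $r+1$ series, the loading space can be unique and still have local minimax error of order at least $n^{-1/2^{r+1}}$.

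***Keywords:*** Computational threshold; Functional factor model; Goodness-of-fit; Matrix Dyson equation; Minimax testing; White noise space

## 1 Introduction

Factor models reduce a large panel of curves to a few dynamic components. For a $p$-dimensional functional time series observed at $n$ times, the model of Guo et al. (2026) is
$$
X_t(\cdot)=AZ_t(\cdot)+\varepsilon_t(\cdot),\tag{1}
$$
where $A$ is a $p\times r$ matrix and $\varepsilon_t(\cdot)$ is white noise. Chang et al. (2026) proposed a goodness-of-fit test for (1), which estimates $A$ by eigenanalysis and applies a supremum-type white noise test to the residuals. They prove size control for pervasive factors that are uncorrelated with the errors at all leads and lags, and they leave power under misspecification open.

In their analysis of yield curves, rejections at $r=1$ and $r=2$ are read as evidence that two factors cannot account for the serial dependence. Without the orthogonality assumption, that reading needs more than a test of the fitted residuals, because other loadings might have worked. This suggests a different question. *Can one test whether any $r$ factors whiten the series?*

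Earlier work falls into two groups. The first is statistical. Pan and Yao (2008) defined the loading space through its white orthogonal complement, which they built one direction at a time. Lam and Yao (2012) and Guo et al. (2026) obtained high-dimensional theory by assuming that future errors are uncorrelated with past factors, so that eigenanalysis identifies the loadings. Gao and Tsay (2022) selected the number of factors by white noise tests on estimated components.

The second group concerns exactly known spaces of matrices. Bei et al. (2021) showed that finding a largest isotropic subspace generalizes the independent set problem. The related noncommutative rank, and a subspace certifying it, can be computed in polynomial time (Garg et al., 2020; Franks et al., 2023), which gives a factor-two answer to our question for noiseless input. Hoffmann et al. (2023) approached this rank through the matrix Dyson equation and the iteration of Helton et al. (2007). We use the same equation. Sample autocovariances are noisy, however, and a rank can jump under an arbitrarily small perturbation. A test requires a stability bound, preferably one that does not deteriorate with $p$.

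This paper makes three contributions. First, we prove such a bound. The resulting procedure uses at most twice the smallest possible number of factors and leaves residual autocovariances of order $n^{-1/2}$, up to a multiple of that number, whatever the dimension. We also show that improving the factor two is as hard as improving it for vertex cover.

Second, for fixed $r$ we remove the factor two. We construct a polynomial-time test in the supremum norm that is valid throughout the null hypothesis and has power against all alternatives at the minimax separation. To our knowledge, no earlier test for (1) has either property without conditions on the factors.

Third, we show that in this generality the loadings may be estimable only at a rate such as $n^{-1/16}$, for three factors. Our tests avoid this obstacle because their analysis never uses consistency of the loadings.

Section 2 presents the tests and their guarantees, Section 3 gives two applications, and Section 4 gives the lower bounds. The proofs are in the supplementary material.

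*Notation.* Write $[p]=\{1,\ldots,p\}$, and let $e_j$ be the $j$th coordinate vector. We use $|\cdot|_q$ for vector norms, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\preceq$ for the positive semidefinite order. The subvector of $x$ indexed by $J$ is $x_J$. Put $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbb E e^{\xi^2/a^2}\le2\}$. All projections are orthogonal.

## 2 A framework for testing the number of whitening factors

### 2.1 Methodology

Let $X_t(\cdot)$ be weakly stationary with mean zero, with curves defined on $[0,1]$. Fix $L\ge1$ and let $\Omega=\{\pm1,\ldots,\pm L\}\times[0,1]^2$, equipped with the product of counting and Lebesgue measure. For $\omega=(\ell,u,v)$, write
$$
\Sigma_\omega=\mathbb E\{X_t(u)X_{t+\ell}(v)^\top\},\qquad \omega^*=(-\ell,v,u).
$$
An *array* is a bounded measurable map $S:\Omega\to\mathbb R^{p\times p}$ with $S_{\omega^*}=S_\omega^\top$. Thus $\Sigma$ is an array. So is its estimator, defined for $\ell>0$ by
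$$
\widehat\Sigma_\omega=\frac1{n-\ell}\sum_{t=1}^{n-\ell}X_t(u)X_{t+\ell}(v)^\top
$$
and for $\ell<0$ by transposition. We use the norms
$$
\|S\|_2=\frac1p\Big(\int_\Omega\|S_\omega\|_{\rm F}^2\,{\rm d}\omega\Big)^{1/2},\qquad
\|S\|_\infty=\sup_\omega\max_{j,k}|S_{\omega,jk}|.
$$
They satisfy $\|S\|_2\le\sqrt{2L}\,\|S\|_\infty$.

A subspace $V\subset\mathbb R^p$ *whitens* $S$ if $w^\top S_\omega w'=0$ for all $w,w'\in V^\perp$ and all $\omega$. Let $\mathcal N_r$ be the set of arrays whitened by a subspace of dimension at most $r$, and define
$$
r_*=\min\{r:\Sigma\in\mathcal N_r\},\qquad d_{r,q}(S)=\inf_{S'\in\mathcal N_r}\|S-S'\|_q,\quad q\in\{2,\infty\}.
$$
By Pythagoras' theorem, $d_{r,2}(S)=\min_Q\|QSQ\|_2$, where $Q$ ranges over projections of rank at least $p-r$.

Representation (1), with errors uncorrelated at lags $1,\ldots,L$, exists if and only if $r_*\le r$. In one direction take $V$ to be the column space of $A$. In the other, take $\varepsilon_t$ to be the projection of $X_t$ on $V^\perp$. Our null hypothesis is therefore
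$$
H_0:\ r_*\le r.
$$

Curves can carry arbitrarily many autocovariance matrices at a single lag, and this makes $H_0$ combinatorial. Take a graph on $[p]$ with $N\ge1$ edges, and orient edge $i$ from $j_i$ to $k_i$. Let
$$
\phi_i(u)=\Big\{\frac1{2N}-\Big|u-\frac{i-1/2}{N}\Big|\Big\}_+,\qquad
X_t(u)=\sum_{i=1}^N\phi_i(u)\,(e_{j_i}\xi_{t,i}+e_{k_i}\xi_{t-1,i}),\tag{2}
$$
where the $\xi_{t,i}$ are independent random signs. A *vertex cover* is a set of vertices that meets every edge. The next result is a quantitative time series version of the correspondence of Bei et al. (2021).

**Proposition 1.** *For the series (2), $r_*$ is the smallest size of a vertex cover. Moreover, $d_{s,2}(\Sigma)\ge p^{-9}$ for every $s<r_*$.*

Consider a star whose $N$ edges point to the centre, so that $r_*=1$. The population version of the matrix used by Chang et al. (2026) is $\sum_{\ell>0}\iint\Sigma_\omega\Sigma_\omega^\top\,{\rm d}u\,{\rm d}v$, which here is a multiple of the projection on the leaves. Removing any $r<N$ leading eigenvectors leaves residuals that are not white. Reversing the edges defeats the opposite lag convention. These examples lie outside the assumptions of that paper, and they show that eigenanalysis can overstate $r_*$ without bound.

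**The reweighting test.** For $\lambda>0$, define
$$
\mathcal T(W)=\frac{\lambda}{p^2}\int_\Omega\widehat\Sigma_\omega W\widehat\Sigma_\omega^\top\,{\rm d}\omega,
\qquad W_0=I,\qquad W_{i+1}=\{I+\mathcal T(W_i)\}^{-1}.\tag{3}
$$
The matrix $\mathcal T(W)$ is a two-sided form of the weighted matrix of Guo et al. (2026). In (3), the weight is repeatedly recomputed from that matrix. Put
$$
m=\lceil5\log\det\{I+\mathcal T(I)\}\rceil,\qquad R={\rm tr}(I-W_{2m+1}).
$$
Let $\widehat Q_s$ be the projection that removes eigenvectors belonging to the $s$ smallest eigenvalues of $W_{2m+1}$, with $\widehat Q_s=0$ if $s\ge p$. Given an integer $s\ge2r$ and a radius $\epsilon>0$, set
$$
g=s+1-2r,\qquad\lambda=g/(4\epsilon^2),
$$
and reject $H_0$ if $R>2r+g/2$.

**The anchor test.** Let $1\le r<p$ and $\epsilon\ge n^{-1/2}$. Let $\Omega_M$ be the part of $\Omega$ with $u,v\in\{0,1/M,\ldots,1\}$, where $M=\lceil n^{1/(2\kappa)}\rceil$ and $\kappa$ is given in Condition C2 below. For a set $J\subset[p]$ of $r$ anchor series, an index $j\notin J$ and $b\in[-1,1]^J$, put
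$$
w_j(b)=e_j-\sum_{i\in J}b_ie_i .
$$
Let $\tau=(r+1)^2\epsilon$, and let $\mathcal B$ be a grid that approximates every point of the cube $[-1,1]^r$ within $\epsilon/(4+\epsilon)$ in $|\cdot|_\infty$.

1. Enumerate $J$ and $r$ triples $(k_i,\omega_i,\beta_i)\in([p]\setminus J)\times\Omega_M\times\mathcal B$. For each choice, put $z_i=\widehat\Sigma_{\omega_i}w_{k_i}(\beta_i)$ and
$$
\mathcal Z=\Big\{\sum_{i=1}^rc_i(z_i)_J+x:\ \max_i|c_i|\le1,\ |x|_\infty\le\tau\Big\}.
$$
2. Separately for each $j\notin J$, seek $w_j=w_j(b)$ with $b\in[-1,1]^J$ such that
$$
\max_{i\in[r]}|w_j^\top z_i|\le2\tau,\qquad(\widehat\Sigma_\omega w_j)_J\in\mathcal Z\quad\text{for all }\omega\in\Omega_M.\tag{4}
$$
This is a linear feasibility problem.
3. Accept $H_0$ if, for some choice in Step 1, all these problems are feasible and the returned solutions satisfy
$$
\max_{j,k\notin J}\ \max_{\omega\in\Omega_M}|w_j^\top\widehat\Sigma_\omega w_k|\le(12r+1)\tau.\tag{5}
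$$
Otherwise reject.

The left side of (5) is a supremum-type white noise statistic for the residual series $w_j^\top X_t$. Minimizing it is a nonconvex problem, and Steps 1 and 2 replace that problem by polynomially many linear ones.

### 2.2 Theoretical properties

**Condition C1.** The series is $\alpha$-mixing, with $\alpha(k)\le C_1e^{-C_2k}$ for $k\ge1$.

**Condition C2.** The curves are continuous. For some $\kappa\in(0,1]$ and all $t,j,u,v$, we have $\|X_{t,j}(u)\|_{\psi_2}\le2$ and $\|X_{t,j}(u)-X_{t,j}(v)\|_{\psi_2}\le2|u-v|^\kappa$.

Let $\mathcal P$ be the class of zero-mean, weakly stationary laws satisfying these conditions. The constant 2 only fixes the units. We assume $C_1e^{-C_2}\ge1/4$, so that every 1-dependent series satisfies Condition C1. These are the mixing and tail conditions of Chang et al. (2026), now imposed on the observed series.

The tests depend on the sampling error only through the events
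$$
\mathcal E_2(\epsilon)=\{\|\widehat\Sigma-\Sigma\|_2\le\epsilon\},\qquad
\mathcal E_\infty(\epsilon)=\Big\{\max_{\omega\in\Omega_M}\max_{j,k}|\widehat\Sigma_{\omega,jk}-\Sigma_{\omega,jk}|\le\epsilon\Big\}.
$$

**Proposition 2.** *There is $K\ge1$, depending only on $(C_1,C_2,\kappa,L)$, such that the following hold for all $n\ge2L$, all $p$ and every law in $\mathcal P$.*

*(i) For $a\in(0,1)$ and $\epsilon=\{K/(an)\}^{1/2}$, the event $\mathcal E_2(\epsilon)$ has probability at least $1-a$.*

*(ii) If $\log(np)\le n^{1/5}$ and $\epsilon=K\{\log(np)/n\}^{1/2}$, the event $\mathcal E_\infty(\epsilon)$ has probability at least $1-K/(np)$.*

**Theorem 1.** *On $\mathcal E_2(\epsilon)$, the reweighting test accepts whenever $r_*\le r$. Whenever it accepts,*
$$
d_{s,2}(\Sigma)\le\|\widehat Q_s\Sigma\widehat Q_s\|_2\le\frac{5(s+1)}{s+1-2r}\,\epsilon .
$$
*In particular, fix $c>2$, and take $s=\lfloor cr\rfloor$ and $\epsilon$ as in Proposition 2(i). For all $n\ge2L$, $p$ and $r$, both error probabilities are at most $a$, uniformly over $\mathcal P$, for testing*
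$$
r_*\le r\quad\text{against}\quad d_{\lfloor cr\rfloor,2}(\Sigma)>\frac{5c}{c-2}\Big(\frac K{an}\Big)^{1/2}.
$$
*For $s=2r$, the same holds with $5c/(c-2)$ replaced by $5(2r+1)$.*

**Theorem 2.** *Let $1\le r<p$ and $\epsilon\ge n^{-1/2}$, and assume Condition C2. On $\mathcal E_\infty(\epsilon)$, the anchor test accepts if $r_*\le r$, and rejects if*
$$
d_{r,\infty}(\Sigma)>12(r+1)^3\epsilon .
$$
*Hence, in the setting of Proposition 2(ii), both error probabilities are at most $K/(np)$ uniformly over $\mathcal P$. For fixed $(r,L,\kappa)$, the running time is polynomial in $n$ and $p$.*

**Remark 1.** Running times are counted in arithmetic operations. The map $\mathcal T$ is a finite sum involving only the inner products $\int X_{t,j}X_{t',k}$, so no basis expansion is needed. Since ${\rm tr}\,\mathcal T(I)=\lambda\|\widehat\Sigma\|_2^2$, we have
$$
m\le1+5p\log(1+\lambda\|\widehat\Sigma\|_2^2).
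$$
On $\mathcal E_2(\epsilon)$ with $\epsilon\asymp n^{-1/2}$ and $s\le p$, this is $O\{p\log(np)\}$, whatever the value of $r$.

**Remark 2.** The radii in Proposition 2 involve the constants of the class $\mathcal P$. If these are unknown, $K$ may be replaced by any slowly diverging sequence, and the probability bounds then hold for large $n$. Any data-driven radius that covers the sampling error can also be used, because the first assertion of each theorem is deterministic.

## 3 Applications

### 3.1 Selecting the number of factors

A single run of (3) gives an estimator. Take $\lambda=1/(4\epsilon^2)$ and set $\hat r=\lceil R-1/2\rceil$.

**Corollary 1.** *On $\mathcal E_2(\epsilon)$,*
$$
\hat r\le2r_*,\qquad\|\widehat Q_{\hat r}\Sigma\widehat Q_{\hat r}\|_2\le5(\hat r+1)\epsilon .
$$
*If $r_*\ge1$ and $d_{r_*-1,2}(\Sigma)>5r_*\epsilon$, then also $\hat r\ge r_*$. If (1) holds with $r_0$ factors that are uncorrelated with the errors at all leads and lags, then $\hat r\le r_0$.*

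Thus, under the orthogonality assumed by Chang et al. (2026), the procedure never uses more than the true number of factors on $\mathcal E_2(\epsilon)$, however weak they are.

### 3.2 Error-contaminated curves

The proofs use no property of $\widehat\Sigma$ other than that it is an array close to $\Sigma$. Suppose that it is replaced by an array $\widetilde\Sigma$, computed from reconstructed curves, with $\|\widetilde\Sigma-\widehat\Sigma\|_\infty\le\delta$. Then Theorem 1 holds with the radius increased by $\sqrt{2L}\,\delta$, and Theorem 2 with the radius increased by $\delta$. Contamination therefore need only be comparable to the sampling error, rather than negligible.

## 4 Lower bounds

The first result shows that the separation rates cannot be improved for a fixed number of factors. The *total error* of a test is the sum of its two maximal error probabilities over $\mathcal P$.

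**Theorem 3.** *Fix integers $r,s\ge0$.*

*(i) For every $\beta\in(0,1)$ there is $c_0>0$ such that, for all $n$ and all $p>s$, every test of $r_*\le r$ against $d_{s,2}(\Sigma)\ge c_0n^{-1/2}$ has total error at least $1-\beta$.*

*(ii) There is $c_0>0$ such that, if $p\to\infty$ and $\log p=o(n)$, every test of $r_*\le r$ against $d_{s,\infty}(\Sigma)\ge c_0(\log p/n)^{1/2}$ has total error at least $1-o(1)$.*

The next result concerns unrestricted $r$. Its inputs are piecewise linear curves with rational breakpoints and values.

**Theorem 4.** *Fix $c\ge1$, $\gamma>0$ and $q\in\{2,\infty\}$. Suppose that a randomized polynomial-time algorithm tests*
$$
r_*\le r\quad\text{against}\quad d_{\lfloor cr\rfloor,q}(\Sigma)\ge n^{-\gamma}
$$
*over $\mathcal P$, with both error probabilities at most $1/3$, for all large $n$ and all $r\le p\le n$. Then a randomized polynomial-time algorithm distinguishes graphs with a vertex cover of size at most $r$ from graphs with no vertex cover of size at most $cr$.*

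**Remark 3.** The latter problem is NP-hard for $c<\sqrt2$ (Khot et al., 2023), and for $c<2$ under the Unique Games Conjecture (Khot and Regev, 2008). A recent preprint (OpenAI, 2026) claims hardness for all $c<2$ without the conjecture; we have not verified it. Given hardness for all $c<2$ and ${\rm NP}\not\subset{\rm BPP}$, Theorems 1 and 4 place the threshold exactly at two. Above it, separation $n^{-1/2}$ is attainable in polynomial time. Below it, no separation $n^{-\gamma}$ is. The obstacle is purely computational: rejecting when $d_{r,2}(\widehat\Sigma)>\epsilon$ attains separation $2\epsilon$ with $c=1$.

The last result shows that the loadings can be much harder to estimate than the model is to test.

**Theorem 5.** *Let $r\ge1$ and $p=r+1$. There are laws $P_0,P_1\in\mathcal P$, both with $r_*=r$, with the following properties. The law $P_0$ does not depend on $n$ and has exactly one whitening subspace of dimension $r$. For every estimator $\widehat\Pi$, there is $i\in\{0,1\}$ such that, with $P_i$-probability at least $2/5$,*
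$$
\|\widehat\Pi-\Pi\|_{\rm op}\ge\tfrac13\,n^{-1/2^{r+1}}
$$
*for every projection $\Pi$ onto an $r$-dimensional whitening subspace of $P_i$.*

The two laws in the proof have autocovariances within $O(n^{-1/2})$ of each other. Hence $d_{r-1,2}(\Sigma)$ stays bounded away from zero under both, and the slow rate is not caused by a vanishing factor.

## 5 Discussion

We have shown that the existence of $r$ whitening factors can be tested without identifying them. For fixed $r$, the minimax rate is attained in polynomial time. For unrestricted $r$, a factor two is attainable, and it cannot be improved unless vertex cover can be approximated better.

Several questions remain. The anchor test establishes polynomial complexity, but its exponent grows with $r$ and it is not meant for routine use. We do not know whether the factor two can be attained in the supremum norm at separation $\{\log(np)/n\}^{1/2}$, up to a polynomial in $r$, in time polynomial in $r$. Our tests control the level but are not asymptotically exact, and we have not studied them numerically. A bootstrap choice of the radius would be useful. Finally, Theorem 5 is only a lower bound, and the worst possible exponent is unknown to us.

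---

# Supplementary material

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

The only nonzero autocovariances are at lags $\pm1$, and
$$
\Sigma_{(1,u,v)}=\sum_{i=1}^N\phi_i(u)\phi_i(v)\,e_{j_i}e_{k_i}^\top .
$$
Hence the coordinate subspace of any vertex cover whitens $\Sigma$.

Conversely, suppose that there is no vertex cover of size at most $s$. Let $Q$ be a projection of rank at least $p-s$. Since ${\rm tr}(I-Q)\le s$, at most $s$ vertices satisfy $Q_{jj}<1/(s+1)$. These vertices miss some edge $i$, for which $Q_{j_ij_i}Q_{k_ik_i}\ge(s+1)^{-2}$.

The functions $\phi_i$ are nonzero on disjoint intervals, and $\int\phi_i^2=1/(12N^3)$. Also $\|Qe_je_k^\top Q\|_{\rm F}^2=Q_{jj}Q_{kk}$. Using $N\le p^2/2$, $s+1\le p$ and $p\ge2$, we obtain
$$
\|Q\Sigma Q\|_2\ge\frac1{12N^3p(s+1)}\ge p^{-9}.\qquad\square
$$

### A.2 Proof of Proposition 2

We use the following case of Lemma L1 of Chang et al. (2024), also quoted in the supplement of Chang et al. (2026). If centred variables $\zeta_t$ have uniformly exponential tails and geometrically decaying $\alpha$-mixing coefficients, then
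$$
\mathbb P\Big(\Big|\sum_{t=1}^n\zeta_t\Big|\ge x\Big)\le C\exp(-x^2/(Cn))+C\exp(-x^{1/3}/C),\tag{S.1}
$$
where $C$ depends only on the tail and mixing constants. By Conditions C1 and C2, this applies uniformly to $\zeta_t=X_{t,j}(u)X_{t+\ell,k}(v)-\Sigma_{\omega,jk}$.

Integrating (S.1) gives $\mathbb E(\widehat\Sigma_{\omega,jk}-\Sigma_{\omega,jk})^2\le C'/n$. Hence $\mathbb E\|\widehat\Sigma-\Sigma\|_2^2\le2LC'/n$, and Markov's inequality proves (i).

For (ii), take $x=(n-\ell)\epsilon\ge(K/2)\{n\log(np)\}^{1/2}$. Since $n\ge\log^5(np)$,
$$
x^2/n\ge(K^2/4)\log(np),\qquad x^{1/3}\ge(K/2)^{1/3}\log(np).
$$
There are $2Lp^2(M+1)^2$ entries, a number polynomial in $np$. A union bound with $K$ large completes the proof. $\square$

## B Proofs of Theorem 1 and Corollary 1

### B.1 Auxiliary lemmas

The map $F(W)=\{I+\mathcal T(W)\}^{-1}$ reverses the order $\preceq$, and its values are positive definite and at most $I$. Thus $W_1\preceq W_0$ and $W_2\preceq W_0$. Applying $F$ repeatedly gives
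$$
W_1\preceq W_{2i+1}\preceq W_{2i}\preceq I,\qquad W_{2i+2}\preceq W_{2i},\qquad W_{2i+1}\preceq W_{2i+3}.\tag{S.2}
$$
The substitution $\omega\mapsto\omega^*$ shows that also $\mathcal T(W)=\lambda p^{-2}\int\widehat\Sigma_\omega^\top W\widehat\Sigma_\omega\,{\rm d}\omega$.

At the exact fixed point, the trace in the first lemma is a lower bound for the noncommutative rank (Hoffmann et al., 2023). The lemma gives a version that tolerates both noise and finitely many iterations.

**Lemma B1.** *For every $r\ge0$,*
$$
R\le2r+\tfrac14+\lambda\,d_{r,2}(\widehat\Sigma)^2 .
$$
*Moreover, $R\le r+\lambda\|Q\widehat\Sigma\|_2^2$ for every projection $Q$ of rank at least $p-r$, where $\|\cdot\|_2$ is given by the same formula as for arrays.*

*Proof.* By (S.2),
$$
\sum_{i=0}^m\log\frac{\det W_{2i}}{\det W_{2i+2}}=-\log\det W_{2m+2}\le-\log\det W_1\le\frac m5 .
$$
Choose $i\le m$ whose term is at most $1/5$, and write $G=W_{2i}$ and $Y=W_{2i+1}$. The matrix
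$$
\Delta=G^{1/2}W_{2i+2}^{-1}G^{1/2}-I
$$
is positive semidefinite by (S.2). Therefore $1+{\rm tr}\,\Delta\le\det(I+\Delta)\le e^{1/5}<5/4$.

Put $B_\omega=\sqrt\lambda\,p^{-1}Y^{1/2}\widehat\Sigma_\omega G^{1/2}$. By (3),
$$
\int B_\omega B_\omega^\top\,{\rm d}\omega=Y^{1/2}\mathcal T(G)Y^{1/2}=I-Y,\qquad
\int B_\omega^\top B_\omega\,{\rm d}\omega=G^{1/2}\mathcal T(Y)G^{1/2}=I+\Delta-G.\tag{S.3}
$$
In particular, $R\le{\rm tr}(I-Y)=\int\|B_\omega\|_{\rm F}^2\,{\rm d}\omega$, since the odd iterates increase.

Let $\dim V\le r$. Denote by $P$, $P_1$ and $P_2$ the projections onto $V$, $Y^{1/2}V$ and $G^{1/2}V$, and let $Q=I-P$. Then $(I-P_1)Y^{1/2}P=0$ and $PG^{1/2}(I-P_2)=0$. Hence
$$
(I-P_1)B_\omega(I-P_2)=\sqrt\lambda\,p^{-1}(I-P_1)Y^{1/2}\,Q\widehat\Sigma_\omega Q\,G^{1/2}(I-P_2).
$$
Because $Y,G\preceq I$, it follows that
$$
\|B_\omega\|_{\rm F}^2\le\|P_1B_\omega\|_{\rm F}^2+\|B_\omega P_2\|_{\rm F}^2+\lambda p^{-2}\|Q\widehat\Sigma_\omega Q\|_{\rm F}^2 .
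$$
By (S.3), the first two terms integrate to at most $r$ and $r+{\rm tr}\,\Delta$. Minimizing over $V$ proves the first claim. The second follows in the same way from
$$
\|B_\omega\|_{\rm F}^2\le\|P_1B_\omega\|_{\rm F}^2+\lambda p^{-2}\|Q\widehat\Sigma_\omega\|_{\rm F}^2.\qquad\square
$$

The second lemma is a spectral analogue of the usual rounding of a fractional vertex cover.

**Lemma B2.** *If $s\ge0$ is an integer and $h=s+1-R\ge1/2$, then*
$$
\lambda\|\widehat Q_s\widehat\Sigma\widehat Q_s\|_2^2\le2(s+1)^2/h .
$$

*Proof.* We may assume $s<p$. Let $Y=W_{2m+1}$ have eigenvalues $y_1\le\cdots\le y_p\le1$, and write $y=y_{s+1}$ and $Q=\widehat Q_s$. Since $R\ge(s+1)(1-y)$, we have $y\ge h/(s+1)$. Since $1-h\le h\le(s+1)y$, we also have
$$
\sum_{i>s}(1-y_i)\le R-s(1-y)=1-h+sy\le(2s+1)y .
$$
Now $Q\preceq Y/y$, and (S.2) gives $\mathcal T(Y)\preceq\mathcal T(W_{2m})=Y^{-1}-I$. Therefore
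$$
\lambda\|Q\widehat\Sigma Q\|_2^2={\rm tr}\{Q\mathcal T(Q)\}\le\frac1y\sum_{i>s}\frac{1-y_i}{y_i}\le\frac{2s+1}{y}\le\frac{2(s+1)^2}h.\qquad\square
$$

### B.2 Proof of Theorem 1

Work on $\mathcal E_2(\epsilon)$. If $r_*\le r$, then $d_{r,2}(\widehat\Sigma)\le\epsilon$. As $g\ge1$, Lemma B1 gives
$$
R\le2r+1/4+g/4\le2r+g/2,
$$
so the test accepts.

If the test accepts, then $h=s+1-R\ge g/2\ge1/2$. Lemma B2 gives $\|\widehat Q_s\widehat\Sigma\widehat Q_s\|_2\le4(s+1)\epsilon/g$. Replacing $\widehat\Sigma$ by $\Sigma$ adds at most $\epsilon\le(s+1)\epsilon/g$, which proves the stated bound.

Finally, $s=\lfloor cr\rfloor$ satisfies $s+1>cr$, so $(s+1)/g\le c/(c-2)$. For $s=2r$, we have $(s+1)/g=2r+1$. The probability bounds follow from Proposition 2(i). $\square$

### B.3 Proof of Corollary 1

Lemma B1 with $r=r_*$ gives $R\le2r_*+1/2$, so $\hat r\le2r_*$. Since $\hat r+1-R\ge1/2$, Lemma B2 gives $\|\widehat Q_{\hat r}\widehat\Sigma\widehat Q_{\hat r}\|_2\le4(\hat r+1)\epsilon$. The residual bound follows. If $\hat r\le r_*-1$, that bound implies $d_{r_*-1,2}(\Sigma)\le5r_*\epsilon$, which proves the second assertion.

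In the last case, $Q\Sigma_\omega=0$ for all $\omega$, where $Q$ projects on the orthogonal complement of the columns of $A$. The second claim of Lemma B1 then gives $R\le r_0+1/4$, so $\hat r\le r_0$. $\square$

## C Proof of Theorem 2

We use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). *Every nonempty finite family of vectors in $\mathbb R^r$ contains $r$ members, possibly repeated, of which every member is a linear combination with coefficients in $[-1,1]$.* To see this, choose from the family a basis of its span with the largest absolute determinant, and apply Cramer's rule.

Work on $\mathcal E_\infty(\epsilon)$. Since $\mathbb E\xi^2\le\|\xi\|_{\psi_2}^2$, Condition C2 gives $\|\Sigma\|_\infty\le4$. Hence the entries of $\widehat\Sigma$ on $\Omega_M$ are at most $4+\epsilon$ in absolute value. Note also that $|w_j(b)|_1\le r+1$.

*Step 1: a good solution exists under $H_0$.* Let the columns of a $p\times r$ matrix $A$ of rank $r$ span a whitening subspace. Apply the principle to the rows of $A$. This gives a set $J$ of size $r$ and vectors $w_j^0=w_j(b_j^0)$, $j\notin J$, with $A^\top w_j^0=0$. Thus $w_j^{0\top}\Sigma_\omega w_k^0=0$, and
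$$
|w_j^{0\top}\widehat\Sigma_\omega w_k^0|\le\tau\qquad(j,k\notin J,\ \omega\in\Omega_M).\tag{S.4}
$$

*Step 2: one choice in the enumeration makes it feasible.* Apply the principle to the vectors $(\widehat\Sigma_\omega w_k^0)_J$, with $k\notin J$ and $\omega\in\Omega_M$. Call the selected indices $(k_i,\omega_i)$, and put $z_i^0=\widehat\Sigma_{\omega_i}w_{k_i}^0$. Choose $\beta_i\in\mathcal B$ within $\epsilon/(4+\epsilon)$ of $b_{k_i}^0$. For this choice,
$$
|z_i-z_i^0|_\infty\le r\epsilon\le\tau/(r+1).
$$
Together with (S.4), this yields $|w_j^{0\top}z_i|\le2\tau$. Each vector $(\widehat\Sigma_\omega w_j^0)_J$ equals $\sum_ic_i(z_i^0)_J$ for some $|c_i|\le1$, and so lies in $\mathcal Z$. Hence $w_j^0$ satisfies (4).

*Step 3: every feasible solution is good.* Keep this choice, and let $w_j$ be any solutions of (4). The difference $\delta_j=w_j-w_j^0$ is supported on $J$, with $|\delta_j|_1\le2r$ and $|\delta_j^\top z_i|\le4\tau$. By the definition of $\mathcal Z$,
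$$
|\delta_j^\top x|\le4r\tau+2r\tau=6r\tau\qquad\text{whenever }x_J\in\mathcal Z .
$$
Now write
$$
w_j^\top\widehat\Sigma_\omega w_k=w_j^{0\top}\widehat\Sigma_\omega w_k^0+\delta_j^\top\widehat\Sigma_\omega w_k+\delta_k^\top\widehat\Sigma_{\omega^*}w_j^0 .
$$
Both $w_k$ and $w_j^0$ satisfy (4), and $\omega^*\in\Omega_M$. The three terms are therefore bounded by $\tau$, $6r\tau$ and $6r\tau$. Thus (5) holds, and the test accepts under $H_0$.

*Step 4: acceptance bounds the distance.* Suppose that (5) holds, without assuming $H_0$. By Condition C2, moving $\omega$ to the nearest grid point changes each entry of $\Sigma_\omega$ by at most $8M^{-\kappa}\le8\epsilon$. Hence, for all $\omega\in\Omega$ and $j,k\notin J$,
$$
|w_j^\top\Sigma_\omega w_k|\le(12r+1)\tau+9(r+1)^2\epsilon\le12(r+1)^3\epsilon .
$$
Let $H$ have $j$th column $w_j$ for $j\notin J$, and zero for $j\in J$. Then $Hw_j=w_j$, and the $w_j$ span a space of dimension $p-r$. The bilinear forms $\Sigma_\omega-H^\top\Sigma_\omega H$ vanish on this space, so $\Sigma-H^\top\Sigma H\in\mathcal N_r$. Consequently,
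$$
d_{r,\infty}(\Sigma)\le\|H^\top\Sigma H\|_\infty\le12(r+1)^3\epsilon .
$$

Finally, we may take $|\mathcal B|\le(8\sqrt n+4)^r$. There are at most $p^r(p\,|\Omega_M|\,|\mathcal B|)^r$ choices in the enumeration, and each requires at most $p$ linear programs of polynomial size. $\square$

## D Proofs of Theorems 3–5

### D.1 Preliminaries

For $|\rho|\le1/4$, let $\mathbb G_\rho$ be the law of $n$ consecutive terms of a centred stationary Gaussian sequence with variance one, lag-one covariance $\rho$, and no covariance at higher lags. Its covariance matrix is $I+\rho T$, where $T$ is the adjacency matrix of a path. Since $\|T\|_{\rm op}\le2$ and ${\rm tr}\,T^2\le2n$,
$$
\mathbb E_{\mathbb G_0}\Big(\frac{{\rm d}\mathbb G_\rho}{{\rm d}\mathbb G_0}\Big)^2=\det(I-\rho^2T^2)^{-1/2}\le\exp(2n\rho^2).\tag{S.5}
$$
The total error of any test between two laws is at least one minus their total variation distance, and that distance is at most $\frac12\sqrt{\chi^2}$.

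All series constructed below, and the series (2), are stationary and 1-dependent. They satisfy Condition C2 because standard normal variables and random signs have $\psi_2$-norm below 2, and because $\sum_i|\phi_i(u)-\phi_i(v)|\le|u-v|$. Hence they belong to $\mathcal P$.

### D.2 Proof of Theorem 3

All curves in this proof are constant in $u$.

(i) Form $s+1$ disjoint groups of $k=\lfloor p/(s+1)\rfloor$ coordinates, and set the remaining coordinates to zero. The coordinates within a group are equal, and the groups are independent with law $\mathbb G_\rho$. For $\rho=0$, we have $r_*=0$.

For $\rho>0$, the range of any projection $Q$ of rank at least $p-s$ contains a unit vector $w$ in the span of the group indicators. At lag one, $w^\top\Sigma_\omega w=\rho k$. Therefore
$$
d_{s,2}(\Sigma)\ge\rho k/p\ge\rho/(2s+2).
$$
By (S.5), the $\chi^2$ divergence from the case $\rho=0$ is at most $\exp\{2(s+1)n\rho^2\}-1$. Taking $\rho$ to be a small multiple of $n^{-1/2}$ proves (i).

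(ii) Under the null, all coordinates are independent with law $\mathbb G_0$. Under the alternative, choose one of $k=\lfloor p/(s+1)\rfloor$ disjoint blocks of size $s+1$ uniformly at random, and give its coordinates the law $\mathbb G_\rho$, where
$$
\rho^2=\frac{\log k}{4(s+1)n}.
$$
By independence of the blocks and (S.5), this mixture has $\chi^2\le k^{-1}\exp\{2(s+1)n\rho^2\}=k^{-1/2}\to0$.

Fix the block, and let $S\in\mathcal N_s$. The orthogonal complement of a whitening subspace of $S$ of dimension at most $s$ contains a unit vector $w$ supported on the block. At lag one,
$$
\rho=w^\top(\Sigma_\omega-S_\omega)w\le|w|_1^2\,\|\Sigma-S\|_\infty\le(s+1)\|\Sigma-S\|_\infty .
$$
Thus $d_{s,\infty}(\Sigma)\ge\rho/(s+1)$, which proves (ii). $\square$

### D.3 Proof of Theorem 4

Take a graph on $p$ vertices with at least one edge, and an integer $r\le p$. Bounded values of $p$ can be handled by exhaustive search, so assume that $p$ is large. Put $n=p^{\lceil10/\gamma\rceil}$, and generate $n$ observations from (2). This uses polynomially many fair bits and produces piecewise linear rational curves.

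If the graph has a vertex cover of size at most $r$, then $r_*\le r$ by Proposition 1. If it has none of size at most $cr$, the same proposition gives, for either value of $q$,
$$
d_{\lfloor cr\rfloor,q}(\Sigma)\ge(2L)^{-1/2}p^{-9}\ge p^{-10}\ge n^{-\gamma}.
$$
The assumed test therefore distinguishes the two cases with error at most $1/3$, in time polynomial in $p$. $\square$

### D.4 Proof of Theorem 5

We use repeated squaring, the standard source of large Łojasiewicz exponents in real algebraic geometry. Index the coordinates by $0,\ldots,r$. For $\theta\in[0,1]$, define symmetric matrices $S_1,\ldots,S_r$ by
$$
w^\top S_iw=w_0w_{i+1}-w_i^2\quad(i<r),\qquad w^\top S_rw=\theta^{2^r}w_0^2-w_r^2 .
$$
Each has operator norm one.

Let $\{\zeta_{t,i}\}_t$, $i\in[r]$, be independent centred stationary Gaussian vector sequences with identity covariance, lag-one autocovariance $S_i/4$, and no covariance at higher lags. They exist, as one sees by diagonalizing $S_i$. With the functions $\phi_i$ of (2) for $N=r$, put
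$$
X_t(u)=\sum_{i=1}^r\phi_i(u)\zeta_{t,i},\qquad\text{so that}\qquad
\Sigma_{(1,u,v)}=\frac14\sum_{i=1}^r\phi_i(u)\phi_i(v)S_i .
$$

A vector $w$ satisfies $w^\top\Sigma_\omega w=0$ for all $\omega$ if and only if $w^\top S_iw=0$ for all $i$. If $w_0=0$, these equations force $w=0$. If $w_0=1$, they give $w_i=w_1^{2^{i-1}}$ and $w_1=\pm\theta$. The solution set thus consists of one line when $\theta=0$, and two lines otherwise. It contains no plane, so $r_*=r$. The $r$-dimensional whitening subspaces are exactly the hyperplanes normal to these lines.

Let $P_0$ correspond to $\theta=0$, and $P_1$ to $\theta=n^{-1/2^{r+1}}$. Since $S_r$ is diagonal, the two constructions differ only in the zeroth coordinate of $\zeta_{t,r}$, which is independent of all the other variables. Its law is $\mathbb G_0$ under $P_0$, and $\mathbb G_\rho$ with $\rho=n^{-1/2}/4$ under $P_1$. By (S.5), the total variation distance between the two samples is at most $\frac12(e^{1/8}-1)^{1/2}<1/5$.

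The operator distance between the projections on two hyperplanes is the sine of the angle between their normals. The normal under $P_0$ is $e_0$, and each normal under $P_1$ has $w_0=1$ and $|w_1|=\theta$. The distance is therefore at least
$$
\theta(1+\theta^2)^{-1/2}\ge\theta/\sqrt2>2\theta/3 .
$$
So no value of $\widehat\Pi$ is within $\theta/3$ of a target under both laws. The two failure probabilities then sum to at least $4/5$, and one of them is at least $2/5$. $\square$
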